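\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\def\cX{\mathcal X}
\def\cH{\mathcal H}
\def\cA{\mathcal A}
\def\cC{\mathcal C}
\def\cL{\mathcal L}
\def\cW{\mathcal W}
\def\cN{\mathcal N}
\def\cR{\mathscr R}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\bE{\mathbf E}
\def\bP{\mathbf P}
\def\bz{\mathbf z}
\def\e{\mathrm e}
\def\id{\mathbf 1}

\title{The Exact Bandwidth Condition and Optimal Rates for the Empirical Minimum Error Entropy Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

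\begin{abstract}
We determine the bandwidths $h$ for which the empirical minimum error entropy (MEE) algorithm is consistent with respect to R\'enyi's quadratic entropy. Suppose that the noise has a bounded conditional density and that the hypothesis space has log covering numbers $O(\varepsilon^{-s})$, where $s>0$. Consistency holds for all such problems if and only if $h\to0$ and $h/h_*\to\infty$, where $h_*$ equals $n^{-2/(1+s)}$ for $s<1$, $n^{-1}\log n$ for $s=1$, and $n^{-1/s}$ for $s>1$. The sufficient condition of Fan, Hu, Wu and Zhou has $n^{-1/4}$ in place of $h_*$ and requires $s<2$. Under the assumptions that gave them the rate $n^{-1/6}$, we obtain the rate $n^{-1/\max\{2,1+s\}}$ and show that no bandwidth does better in the worst case. If the derivative of the noise density is also square integrable, the algorithm attains the minimax rate $n^{-1/2}$ for every $s<2$. The proofs rest on counting the clusters of residuals that a hypothesis space can create.
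\end{abstract}

\section{Introduction}

The minimum error entropy (MEE) principle fits a function to data by making the distribution of the error as concentrated as possible, with concentration measured by an entropy. It was brought into regression by Erdogmus and Principe \cite{EP} and is a basic method of information theoretic learning; the book \cite{Principe} describes its many applications. Implementations estimate the entropy with a Parzen window, so they need a bandwidth. This paper asks which bandwidths allow the algorithm to find the minimum entropy, and how fast it can do so.

Let $\bz=\{(x_i,y_i)\}_{i=1}^n$ be drawn independently from a probability measure $\rho$ on $\cX\times\RR$, where $\cX$ is a metric space, and write
$$Y=f^*(X)+\epsilon,\qquad \bE(\epsilon|X)=0.$$
We denote the distribution of $X$ by $\rho_X$ and the density of $\epsilon$ given $X=x$ by $p(\cdot|x)$. For a measurable function $f$, the density of the error $Y-f(X)$ and its R\'enyi entropy of order $2$ are
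$$p_f(t)=\int_\cX p\big(t+f(x)-f^*(x)\,|\,x\big)\,d\rho_X(x),\qquad \cR(f)=-\log\int_\RR p_f(t)^2\,dt.$$
Let $G_h$ be the centered Gaussian density with variance $h^2$, and let $e_i(f)=y_i-f(x_i)$ be the residuals. Given a hypothesis space $\cH$ and a bandwidth $h=h(n)$, the MEE algorithm returns
$$f_\bz\in\arg\min_{f\in\cH}\cR_\bz(f),\qquad \cR_\bz(f)=-\log\Big(\frac1{n^2}\sum_{i,j=1}^nG_h\big(e_i(f)-e_j(f)\big)\Big).$$

\begin{definition}
Let $\cR^*$ be the infimum of $\cR$ over all measurable functions. The algorithm is {\bf error entropy consistent} if $\cR(f_\bz)\to\cR^*$ in probability as $n\to\infty$.
\end{definition}

This notion is due to Fan, Hu, Wu and Zhou \cite{FHWZ}. For hypothesis spaces with covering index $s<2$, their Theorem 2.3 gives error entropy consistency when $h\to0$ and $h^2\sqrt n\to\infty$. It also gives the rate $n^{-1/6}$ when the noise density has a bounded derivative. They left the optimal rate open, and we know of no later improvement of this theorem. The analyses of large bandwidths in \cite{HFWZ13,HFWZ15,HFW} and of distributed algorithms in \cite{GHW} bound the distance to $f^*$. That is a different goal, because $f^*$ need not minimize $\cR$ \cite[Example 5.1]{FHWZ}. The recent rates of Kengne and Wade \cite{KW} concern a Shannon type criterion with a known noise density.

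For a single function $f$, estimating $\int p_f^2$ by a kernel U-statistic is a classical problem; see Bickel and Ritov \cite{BR} and Gin\'e and Nickl \cite{GN}. There the variance tends to zero as soon as $n^2h\to\infty$. Minimization over $\cH$ adds a difficulty. A function may move a small part of the sample into tight clusters of residuals, which lowers $\cR_\bz$ without lowering $\cR$.

We make two contributions. (i) We measure this effect precisely and obtain a necessary and sufficient condition on the bandwidth, for every covering index $s>0$. (ii) For $s<2$ we find the best worst case rate of the algorithm, with upper and lower bounds that agree up to constants. The results are stated in Section 2. Sections 3 and 4 contain the upper bounds, and Sections 5 and 6 the lower bounds.

\section{Main results}

Our assumptions are those of \cite{FHWZ}, except that the index $s$ is unrestricted. Let $\cN_2(\cH,\varepsilon)$ be the supremum, over all $m$ and all $x_1,\dots,x_m\in\cX$, of the number of balls of radius $\varepsilon$ needed to cover $\{(f(x_i))_{i=1}^m:f\in\cH\}$ in the norm $(\frac1m\sum_i a_i^2)^{1/2}$.

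\begin{definition}\label{def:adm}
The pair $(\rho,\cH)$ is {\bf admissible with index $s>0$} if there are constants $M_p,M,c$ such that
\begin{enumerate}
\item the densities $p(\cdot|x)$ exist and are bounded by $M_p$;
\item the functions in $\cH$ are continuous and bounded by $M$, and $\log\cN_2(\cH,\varepsilon)\le c\varepsilon^{-s}$ for all $\varepsilon>0$;
\item $\cH$ contains $f^*$ and a function at which $\cR$ equals $\cR^*$.
\end{enumerate}
\end{definition}

As usual, suprema over $\cH$ are assumed measurable, and $f_\bz$ is any measurable choice of minimizer, assumed to exist. We take $n\ge3$. For an admissible pair, $B_L=\inf_{f\in\cH}\int p_f^2$ is positive \cite[Lemma 3.2]{FHWZ}.

The first result characterizes the bandwidths that give consistency.

\begin{theorem}\label{thm:iff}
Let $s>0$ and
$$h_*=h_*(n)=\begin{cases}n^{-2/(1+s)},& 0<s<1,\\ n^{-1}\log n,& s=1,\\ n^{-1/s},& s>1.\end{cases}$$
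The MEE algorithm with bandwidth $h(n)$ is error entropy consistent for every admissible pair with index $s$ if and only if
\begin{equation}\label{cond}
\lim_{n\to\infty}h(n)=0,\qquad \lim_{n\to\infty}\frac{h(n)}{h_*(n)}=\infty.
\end{equation}
\end{theorem}

For $s<2$ we have $h_*=o(n^{-1/2})$, whereas \cite{FHWZ} needs $h/n^{-1/4}\to\infty$. For $s<1$ the theorem even allows $nh\to0$, in which case the Parzen density estimator itself is inconsistent. Together with \cite[Theorem 2.5(ii)]{FHWZ}, it also gives regression consistency when $\epsilon$ is independent of $X$: under \eqref{cond}, $f_\bz+\int(f^*-f_\bz)\,d\rho_X$ tends to $f^*$ in $L^2(\rho_X)$ in probability. Example \ref{ex:small} shows that the second condition in \eqref{cond} is necessary for this conclusion too, even with Gaussian noise.

For convergence rates we use the smoothness assumption of \cite{FHWZ},
\begin{equation}\label{lip}
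p(\cdot|x)\hbox{ is differentiable and }|p'(t|x)|\le M'\hbox{ for all }t\hbox{ and }x.
\end{equation}
In one statement we add the condition
\begin{equation}\label{sob}
\int_\cX\int_\RR p'(t|x)^2\,dt\,d\rho_X(x)\le M''.
\end{equation}
It follows from \eqref{lip} if the noise is bounded, or if every $p(\cdot|x)$ is unimodal. Put
$$r_n=n^{-1/\max\{2,\,1+s\}}.$$

\begin{theorem}\label{thm:rate}
Let $(\rho,\cH)$ be admissible with index $0<s<2$ and satisfy \eqref{lip}. Let $0<\delta<1$.
\begin{enumerate}
\item If $r_n\le h\le1$, then with probability at least $1-\delta$,
$$\cR(f_\bz)-\cR^*\le \frac C{B_L}\,h\log\frac2\delta .$$
In particular, the choice $h=r_n$ gives the rate $r_n$.
\item If \eqref{sob} holds and $h=n^{-1/4}$, then with probability at least $1-\delta$,
$$\cR(f_\bz)-\cR^*\le \frac C{B_L}\,n^{-1/2}\log\frac2\delta .$$
\end{enumerate}
The constant $C$ depends only on $s,c,M,M_p,M'$ and, in (ii), on $M''$.
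\end{theorem}

Thus, with no new assumption, $n^{-1/6}$ improves to $n^{-1/2}$ for $s\le1$ and to $n^{-1/(1+s)}=o(n^{-1/3})$ for $1<s<2$. The last result shows that the orders in Theorem \ref{thm:rate} are sharp.

\begin{theorem}\label{thm:lower}
Let $0<s<2$. There are positive constants $c,M,M_p,M',M'',b_0,c_0,n_0$, depending only on $s$, with the following property. Let $\mathcal P$ be the family of admissible pairs with index $s$ and these constants that satisfy \eqref{lip} and $B_L\ge b_0$. Then for $n\ge n_0$:
\begin{enumerate}
\item for every $h>0$ there is a pair in $\mathcal P$ for which
$$\bP\Big(\cR(f_\bz)-\cR^*\ge c_0\max\big\{r_n,\min\{h,1\}\big\}\Big)\ge\frac14;$$
\item for every estimator $\tilde f_\bz$ there is a pair in $\mathcal P$ satisfying \eqref{sob} for which
$$\bP\Big(\cR(\tilde f_\bz)-\cR^*\ge c_0n^{-1/2}\Big)\ge\frac14 .$$
\end{enumerate}
\end{theorem}

Hence $r_n$ is the exact worst case rate of the MEE algorithm with the best deterministic bandwidth. The algorithm is minimax optimal for $s\le1$, and under \eqref{sob} for all $s<2$. When $1<s<2$ and only \eqref{lip} is assumed, we do not decide whether some other algorithm can beat $r_n$.

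\section{Error entropy consistency}

This section proves that \eqref{cond} is sufficient. From now on $C$ is a constant that may change from line to line. It depends only on $s,c,M,M_p$, and on $M',M''$ when \eqref{lip}, \eqref{sob} are assumed. We use the covering condition in the following form.
\begin{equation}\label{net}
\parbox{0.82\textwidth}{For every probability measure $Q$ on $\cX$ and every $\varepsilon>0$, the set $\cH$ contains an $\varepsilon$-net for $L^2(Q)$ with at most $\exp(C\varepsilon^{-s})$ elements.}
\end{equation}
Indeed, finitely many functions with mutual $L^2(Q)$ distances greater than $\varepsilon$ keep this property on a suitable long sample from $Q$. Their number is therefore at most $\cN_2(\cH,\varepsilon/3)$.

Write $I(f)=\int p_f^2$ and $I^*=\e^{-\cR^*}\le M_p$. As in \cite[Lemma 3.3]{FHWZ}, the mean value theorem gives
\begin{equation}\label{compare}
\frac{I^*-I(f)}{M_p}\le\cR(f)-\cR^*\le\frac{I^*-I(f)}{B_L}.
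\end{equation}
The first inequality holds for all measurable $f$, and the second for $f\in\cH$. Let $K(t)=\e^{-t^2/2}$, $q_f=G_h*p_f$, and
$$S(f)=\sum_{i\ne j}K\Big(\frac{e_i(f)-e_j(f)}h\Big),\qquad U(f)=\frac{S(f)}{\sqrt{2\pi}\,h\,n(n-1)},\qquad I_h(f)=\bE U(f)=\int q_fp_f.$$
The diagonal terms in $\cR_\bz(f)$ do not depend on $f$, so $f_\bz$ maximizes $S$ and $U$. With the approximation error $\cA_h=\sup_{f\in\cH}|I(f)-I_h(f)|$, we obtain
\begin{equation}\label{decomp}
I^*-I(f_\bz)\le2\cA_h+2\sup_{f\in\cH}|U(f)-I_h(f)|.
\end{equation}

\begin{lemma}\label{lem:bias}
We have $\cA_h\to0$ as $h\to0$. Under \eqref{lip}, $\cA_h\le M'h$. Under \eqref{lip} and \eqref{sob}, $\cA_h\le M''h^2$.
\end{lemma}

\begin{proof}
Let $\omega(t)=\int\|p(\cdot+t|x)-p(\cdot|x)\|_2^2\,d\rho_X(x)$. Expanding the square and using Jensen's inequality,
$$0\le I(f)-I_h(f)=\frac12\int G_h(t)\|p_f(\cdot+t)-p_f\|_2^2\,dt\le\frac12\int G_h(t)\omega(t)\,dt.$$
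We have $\omega\le2M_p$, and $\omega(t)\to0$ as $t\to0$ by continuity of translation in $L^2$ and dominated convergence. Finally, \eqref{lip} gives $\omega(t)\le2M'|t|$, and \eqref{sob} gives $\omega(t)\le M''t^2$.
\end{proof}

The linear part of the U-statistic is controlled by
$$\cL_\bz=\sup_{f\in\cH}\Big|\frac1n\sum_{i=1}^nq_f(e_i(f))-I_h(f)\Big|.$$

\begin{lemma}\label{lem:lin}
If $nh^s\to\infty$, then $\bE\cL_\bz\to0$. If $s<2$ and \eqref{lip} holds, then $\bE\cL_\bz\le Cn^{-1/2}$ for all $h>0$.
\end{lemma}

\begin{proof}
We have
$$q_f(y-f(x))=\int_\cX\big(G_h*p(\cdot|u)\big)\big(y-f(x)+f(u)-f^*(u)\big)\,d\rho_X(u).$$
Each $G_h*p(\cdot|u)$ is bounded by $M_p$ and is Lipschitz with constant $\ell=M_p/h$. Under \eqref{lip} we may take $\ell=M'$. Let $Q$ be the average of $\rho_X$ and the empirical measure of the inputs. The empirical $L^2$ distance between $q_f(y-f(x))$ and $q_g(y-g(x))$ is at most $2\ell\|f-g\|_{L^2(Q)}$. By \eqref{net}, these functions form a class with empirical log covering numbers at most $C(\ell/\varepsilon)^s$. Symmetrization and the maximal inequality for a finite class give
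$$\bE\cL_\bz\le2\varepsilon+C\sqrt{(1+(\varepsilon h)^{-s})/n}$$
for every $\varepsilon>0$, which proves the first claim. Dudley's entropy integral with $\ell=M'$ proves the second.
\end{proof}

For the degenerate part we count close residuals. For $t>0$ and an integer $d\ge2$, let
$$D_i(f,t)=\#\{j\ne i:|e_i(f)-e_j(f)|\le t\},\qquad \nu(d,t)=\sup_{f\in\cH}\#\{i:D_i(f,t)\ge d-1\}.$$
The next lemma uses only conditions (i) and (ii) of Definition \ref{def:adm}. Its proof applies \eqref{net} to the clustered observations alone.

\begin{lemma}\label{lem:cluster}
There is a constant $A\ge1$, depending only on $M_p$, such that
$$\bE\nu(d,t)\le Ct^{-s}\id_{\{d\le Ct^{-s}\}}+Cnd\Big(\frac{Ant}d\Big)^{d-1}.$$
\end{lemma}

\begin{proof}
Call a set of $d$ indices a cluster of $f$ if the corresponding residuals lie in an interval of length $2t$. Let $m^*$ be the largest number of disjoint clusters of a single $f\in\cH$. Sort the residuals of $f$. Every $i$ with $D_i(f,t)\ge d-1$ belongs to a cluster of $d$ consecutive residuals, and every such cluster meets a fixed maximal disjoint family of them. Hence $\nu(d,t)\le3dm^*$.

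Condition on the inputs and fix disjoint sets $J_1,\dots,J_m$ of $d$ indices each. Take a $t$-net as in \eqref{net} for the empirical measure of these $md$ inputs. If the $J_l$ are clusters of some $f\in\cH$, then by the triangle inequality some $g$ in the net satisfies
$$\sum_{l=1}^m\sum_{i\in J_l}\big(e_i(g)-\bar e_l(g)\big)^2\le4mdt^2,$$
where $\bar e_l(g)$ is the mean over $J_l$. For fixed $g$ the residuals are independent, with densities bounded by $M_p$. Fix one residual in $J_l$ and integrate over the other $d-1$. The quadratic form in these variables has determinant $1/d$, so
$$\bE\exp\Big(-t^{-2}\sum_{i\in J_l}\big(e_i(g)-\bar e_l(g)\big)^2\Big)\le\sqrt d\,(\sqrt\pi M_pt)^{d-1}.$$
Put $A=\max\{1,\e^{12}\sqrt\pi M_p\}$ and $\mu=n(Ant/d)^{d-1}$. Markov's inequality, a union bound and $\binom nd\le(\e n/d)^d$ yield
$$\bP(m^*\ge m)\le\frac{\e^{Ct^{-s}}}{m!}\Big[\binom nd\e^{4d}\sqrt d\,(\sqrt\pi M_pt)^{d-1}\Big]^m\le\e^{Ct^{-s}-md}\,\frac{\mu^m}{m!}.$$
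Since $\sum_{m\ge1}\min\{1,\mu^m/m!\}\le C\mu$, we get $\bE m^*\le\lfloor Ct^{-s}/d\rfloor+C\mu$. The lemma follows.
\end{proof}

The threshold $h_*$ appears when this bound is summed over cluster sizes. Define
$$\Gamma(t)=\sup_{f\in\cH}\sum_iD_i(f,t),\qquad \Gamma_L(t)=\sup_{f\in\cH}\sum_iD_i(f,t)\id_{\{D_i(f,t)\ge L(1+nt)\}},$$
and note that for every $s>0$,
\begin{equation}\label{hstar}
h_*\ge\max\{n^{-1/s},\,n^{-2/(1+s)}\}.
\end{equation}

\begin{lemma}\label{lem:pairs}
There is $L_0$, depending only on $s$ and $M_p$, such that for $t\ge h_*$ and $L\ge L_0$,
$$\bE\nu(2,t)\le C\min\{n,n^2t\},\qquad\bE\Gamma_L(t)\le Cn^2\Big(h_*+\frac tL\Big),\qquad\bE\Gamma(t)\le Cn^2t.$$
\end{lemma}

\begin{proof}
By \eqref{hstar}, $t^{-s}\le n^2t$. So the first bound follows from Lemma \ref{lem:cluster} and $\nu(2,t)\le n$.

For the second, let $d$ run through $2^j\lceil L(1+nt)\rceil$, $j\ge0$. Put $\theta=\min\{1,nt\}$ and $t_d=d\,\theta^{1/(d-1)}/(2An)$. If $L_0\ge2A$, then $t_d\ge t$, and so $\Gamma_L(t)\le\sum_d2d\,\nu(d,t_d)$. By Lemma \ref{lem:cluster},
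$$\bE\Gamma_L(t)\le C\sum_dd\,t_d^{-s}\id_{\{d\le Ct_d^{-s}\}}+Cn\theta\sum_dd^22^{-d}.$$
The last term is at most $Cn^2t/L$. We show that the first sum is at most $Cn^2h_*$. Whenever $\theta^{1/(d-1)}\ge1/\e$, its term of index $d$ is at most
\begin{equation}\label{term}
Cn^sd^{1-s}\id_{\{d\le Cn^{s/(1+s)}\}}.
\end{equation}
If $s\ge1$, then $\theta=1$ and \eqref{term} applies to all $d$. For $s=1$ the sum is at most $Cn\log n=Cn^2h_*$. For $s>1$ it is at most $Cn^s(nh_*)^{1-s}=Cn^2h_*$, because $d\ge nh_*$.

If $s<1$, then $\theta\ge1/n$, so \eqref{term} applies to $d\ge1+\log n$. These terms add up to at most $Cn^{2s/(1+s)}=Cn^2h_*$. The others add up to at most $Cn^{s+s/(L_0-1)}\log n$. As $s<2s/(1+s)$, this is also at most $Cn^2h_*$ when $L_0$ is large enough.

The third bound follows from $\Gamma(t)\le L_0(1+nt)\nu(2,t)+\Gamma_{L_0}(t)$ and the inequality $(1+nt)\min\{n,n^2t\}\le2n^2t$.
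\end{proof}

Next we discretize $\cH$. Accuracy is needed only at observations whose residual has a close neighbor, and we locate these observations one scale at a time. Put $b=\min\{n,n^2h\}$. By \eqref{hstar}, condition \eqref{cond} implies $bh^s\to\infty$, and in particular $b\to\infty$.

\begin{lemma}\label{lem:partition}
Assume \eqref{cond} and fix $R\ge1$ and $0<\tau<1$. There is a partition of $\cH$, depending on $\bz$, into at most $\e^H$ classes, with $\bE H=o(b)$ and the following property. If $f,g$ are in the same class and $D_i(f,Rh)\ge1$, then $|f(x_i)-g(x_i)|\le\tau h$.
\end{lemma}

\begin{proof}
Let $J$ be a set of $m$ indices, $t>0$ and $0<\eta\le1$. We first show that $\cH$ splits into at most
\begin{equation}\label{split}
\exp\big(C(\eta t)^{-s}+Cm\eta^{3/2}\big)
\end{equation}
sets of diameter at most $t$ for the seminorm $\max_{i\in J}|f(x_i)|$. Take an $\eta t$-net for the empirical measure on $J$. Label $f$ by a nearest element $g$ of the net and by the integers $k_i$ nearest to $(f(x_i)-g(x_i))/t$, $i\in J$. Functions with the same label differ by at most $t$ on $J$. Moreover $\sum_ik_i^2\le4m\eta^2$. For $\lambda\ge1$ the number of such integer vectors is at most
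$$\e^{4\lambda m\eta^2}\Big(\sum_{k\in\ZZ}\e^{-\lambda k^2}\Big)^m\le\exp\big(4\lambda m\eta^2+4m\e^{-\lambda}\big).$$
The choice $\lambda=\eta^{-1/2}$ gives \eqref{split}.

For $\cC\subset\cH$, let $J(\cC)$ be the set of $i$ such that $D_i(f,Rh)\ge1$ for some $f\in\cC$. Call $\cC$ $t$-small if any two of its members differ by at most $t$ on $J(\cC)$. Put $t_l=2^l\tau h$. The set $\cH$ is $t_l$-small once $t_l\ge2M$, and we need a partition into $t_0$-small classes.

Suppose that $\cC$ is $t_{l+1}$-small, and fix $g\in\cC$. If $f\in\cC$, $i\ne j$ and $|e_i(f)-e_j(f)|\le Rh$, then both $i$ and $j$ are in $J(\cC)$. Hence $|e_i(g)-e_j(g)|\le Rh+2t_{l+1}$. It follows that
$$|J(\cC)|\le m_l:=\nu(2,Rh+2t_{l+1}).$$
Apply \eqref{split} with $J(\cC)$, $t_l$ and $\eta2^{-3l/4}$ to split $\cC$ into $t_l$-small classes. Repeating this down to $l=0$, we obtain the desired partition with
$$H=C\sum_{l\ge0}\big((\eta\tau h)^{-s}2^{-ls/4}+m_l\,\eta^{3/2}2^{-9l/8}\big).$$
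For large $n$, Lemma \ref{lem:pairs} gives $\bE m_l\le CR2^lb$. Choose $\eta=(bh^s)^{-1/(1+s)}$. Then $\eta\to0$ and $(\eta h)^{-s}=b\eta$, so $\bE H=o(b)$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:iff}]
Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of $\bz$. Hoeffding's decomposition and the randomization inequality for its second order term give
\begin{equation}\label{random}
\bE\sup_{f\in\cH}|U(f)-I_h(f)|\le2\bE\cL_\bz+\frac{C\,\bE Z}{n^2h},\qquad Z=\sup_{f\in\cH}\Big|\sum_{i\ne j}\sigma_i\sigma_jK\Big(\frac{e_i(f)-e_j(f)}h\Big)\Big|.
\end{equation}
(One decouples, symmetrizes in each of the two independent samples, and undoes the decoupling; see \cite[Sections 3.1 and 3.5]{dlPG}.) By \eqref{compare}, \eqref{decomp} and Lemmas \ref{lem:bias} and \ref{lem:lin}, it suffices to prove $\bE Z=o(n^2h)$. Fix an integer $R\ge1$, $0<\tau<1$ and $L\ge L_0$. We modify $Z$ in three steps.

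First replace $K$ by $K_R=\max\{K-K(R),0\}$, which is $1$-Lipschitz and vanishes outside $[-R,R]$. Since $0\le K-K_R\le\sum_{l\ge R}K(l)\id_{[-l-1,l+1]}$, this changes $Z$ by at most $\sum_{l\ge R}K(l)\Gamma((l+1)h)$. Let $B(f)$ be the matrix with zero diagonal and off-diagonal entries $K_R((e_i(f)-e_j(f))/h)$.

Next replace each $f$ by a fixed representative $g$ of its class in Lemma \ref{lem:partition}. The matrix $B(f)-B(g)$ has at most $2\Gamma(Rh)$ nonzero entries, each at most $2\tau$ in absolute value. So the change is at most $4\tau\Gamma(Rh)$.

Finally, set to zero the rows and columns of $B(g)$ whose index satisfies $D_i(g,Rh)\ge L(1+nRh)$. The change is at most $2\Gamma_L(Rh)$.

We are left with at most $\e^H$ symmetric matrices $B$ with zero diagonal, which do not depend on $\sigma$. Their Frobenius and operator norms satisfy $\|B\|_F^2\le\Gamma(Rh)$ and $\|B\|\le L(1+nRh)$. The Hanson--Wright inequality \cite{RV} states that
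$$\bP_\sigma\big(|\sigma^TB\sigma|>C\|B\|_F\sqrt x+C\|B\|x\big)\le2\e^{-x},\qquad x>0.$$
By a union bound,
$$\bE_\sigma\max_B|\sigma^TB\sigma|\le C\sqrt{(H+1)\Gamma(Rh)}+CL(1+nRh)(H+1).$$
The right side has expectation $o(n^2h)$, by the Cauchy--Schwarz inequality, Lemma \ref{lem:pairs}, $\bE(H+1)=o(b)$ and $b(1+nh)\le2n^2h$. Bounding the three changes by Lemma \ref{lem:pairs}, we conclude that
$$\limsup_{n\to\infty}\frac{\bE Z}{n^2h}\le C\Big(\sum_{l\ge R}(l+1)K(l)+\tau R+\frac RL\Big).$$
Let $\tau\to0$ and $L\to\infty$, and then $R\to\infty$.
\end{proof}

\section{Convergence rates}

To prove Theorem \ref{thm:rate} we view the empirical criterion as a squared norm. Let $\Phi(a)=G_{h/\sqrt2}(\cdot-a)\in L^2(\RR)$, so that $\langle\Phi(a),\Phi(a')\rangle=G_h(a-a')$, and let
$$\cW_\bz=\sup_{f\in\cH}\Big\|\frac1n\sum_{i=1}^n\Phi(e_i(f))-\bE\Phi(e_1(f))\Big\|_2.$$

\begin{proposition}\label{prop:W}
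If $0<s<2$ and $n^{-1/(1+s)}\le h\le1$, then
$$(\bE\cW_\bz)^2\le C\Big(\frac1{nh}+\frac1{nh^s}\Big).$$
\end{proposition}

The first term is the integrated variance of a single density estimator. The cost of uniformity over $\cH$ is only the additive second term. The proof is given in the appendix.

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We have $\e^{-\cR_\bz(f)}=\|\frac1n\sum_i\Phi(e_i(f))\|_2^2$, $I_h(f)=\|\bE\Phi(e_1(f))\|_2^2$ and $\langle\Phi(a),\bE\Phi(e_1(f))\rangle=q_f(a)$. Expanding the square gives $|\e^{-\cR_\bz(f)}-I_h(f)|\le2\cL_\bz+\cW_\bz^2$ for all $f\in\cH$. As $f_\bz$ maximizes $\e^{-\cR_\bz}$,
$$I^*-I(f_\bz)\le2\cA_h+4\cL_\bz+2\cW_\bz^2.$$
Changing one observation changes $\cL_\bz$ by at most $M_p/n$ and $\cW_\bz$ by at most $2/(n\sqrt h)$. By McDiarmid's inequality, Lemma \ref{lem:lin} and Proposition \ref{prop:W}, for $n^{-1/(1+s)}\le h\le1$ we have with probability at least $1-\delta$
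$$I^*-I(f_\bz)\le2\cA_h+C\Big(\sqrt{\frac{\log(2/\delta)}n}+\frac{\log(2/\delta)}{nh}+\frac1{nh^s}\Big).$$
If $h\ge r_n$, each of $n^{-1/2}$, $(nh)^{-1}$ and $(nh^s)^{-1}$ is at most $h$. If $h=n^{-1/4}$, each of $h^2$, $(nh)^{-1}$ and $(nh^s)^{-1}$ is at most $n^{-1/2}$. Both statements now follow from Lemma \ref{lem:bias} and \eqref{compare}.
\end{proof}

\section{Inconsistency outside the bandwidth range}

We give one example for each condition in \eqref{cond}. The first uses a two point model, which will also serve in Section 6. Let $\rho_X$ be uniform on $\cX=\{0,1\}$, let $f^*=0$, and let the noise have even densities $p_0,p_1$ at the two points. Put $\psi=p_0*p_1$ and $f_\theta(x)=\theta x$. Every function on $\cX$ equals some $f_\theta$ up to a constant, and
\begin{equation}\label{two}
I(f_\theta)=\tfrac14\big(\|p_0\|_2^2+\|p_1\|_2^2\big)+\tfrac12\psi(\theta),\qquad I_h(f_\theta)=\hbox{const}+\tfrac12(G_h*\psi)(\theta),
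\end{equation}
where the constant does not depend on $\theta$. We build the densities from $\beta(t)=\cos^2(\pi t/2)\id_{[-1,1]}(t)$ and $\beta_a(t)=\beta(t/a)/a$. The density $\beta$ is continuously differentiable, with $\beta\le1$ and $|\beta'|\le\pi/2$. The function $\beta*\beta$ vanishes outside $(-2,2)$ and has its maximum $3/4$ at $0$.

The following is a smoothed and rescaled version of \cite[Example 5.1]{FHWZ}.

\begin{example}\label{ex:large}
Let $a>0$, $p_0=\beta_a$, $p_1=\frac12\big(\beta_a(\cdot-4a)+\beta_a(\cdot+4a)\big)$ and $\cH=\{f_0,f_{4a}\}$. This pair is admissible with every index, and $\cR(f_0)>\cR^*$. With probability tending to one, $f_\bz=f_0$ for all $h\ge10a$.
\end{example}

\begin{proof}
The function $\psi$ is maximal at $4a$ and vanishes at $0$, which gives the first claims. Only pairs with different inputs contribute to $S(f_0)-S(f_{4a})$. For $x_i=0$ and $x_j=1$, the difference $T=y_j-y_i$ satisfies $|T|\le6a$, $\bE T^2\le18a^2$ and $\bE(T-4a)^2\ge32a^2$. Since $\frac38t^2\le1-K(t)\le\frac12t^2$ for $|t|\le1$, every $h\ge10a$ satisfies
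$$h^2\Big(K\Big(\frac Th\Big)-K\Big(\frac{T-4a}h\Big)\Big)\ge\frac38(T-4a)^2-\frac12T^2.$$
The right side does not involve $h$ and has mean at least $3a^2$. The law of large numbers for U-statistics completes the proof.
\end{proof}

In the second example the hypothesis space creates as many close pairs as Lemma \ref{lem:pairs} permits. Let $\cX_0\subset[0,1]$ be the Cantor set and $\cX=\cX_0\cup\{2,3\}$. Let $\rho_X$ give mass $1/3$ to each of $\cX_0$, $\{2\}$ and $\{3\}$, with no atoms in $\cX_0$. Let $Y$ be standard normal and independent of $X$. Fix $\lambda\ge1$ and $0<a\le1$. For $j\ge0$, let $\mathcal G_j$ consist of the step functions on $\RR$ that are bounded by $2^{-j}$ and have at most $2\lambda2^{js}$ jumps, all outside $\cX_0$. They are continuous on $\cX_0$. Define
$$\cH_{\lambda,a}=\{0\}\cup\Big\{f:\ f(2)=0,\ f(3)=a,\ f=\sum_{j\ge0}g_j\hbox{ on }\cX_0\hbox{ with }g_j\in\mathcal G_j\Big\}.$$
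The restriction of $\cH_{\lambda,a}$ to any finite set is compact, so $f_\bz$ exists.

\begin{example}\label{ex:small}
There are $c_1,c_2>0$, depending only on $s$, such that
\begin{enumerate}
\item $(\rho,\cH_{\lambda,a})$ is admissible with index $s$, with constants independent of $a$;
\item every nonzero $f\in\cH_{\lambda,a}$ satisfies $\cR(f)-\cR^*\ge c_1a^2$;
\item with probability tending to one, $\max_{f\in\cH_{\lambda,a}}S(f)\ge c_2\lambda^{\min\{1,1/s\}}n^2h_*$.
\end{enumerate}
\end{example}

\begin{proof}
Here $I(f)=\iint G_{\sqrt2}(f(x)-f(u))\,d\rho_X(x)\,d\rho_X(u)$. So $f^*=0$ minimizes $\cR$, and every nonzero $f\in\cH_{\lambda,a}$ has $I^*-I(f)\ge\frac29(G_{\sqrt2}(0)-G_{\sqrt2}(a))$. With \eqref{compare} this proves (ii).

The difference of two step functions with at most $m$ jumps each changes sign at most $2m$ times. Hence the subgraphs of $\mathcal G_j$ have VC dimension $O(\lambda2^{js})$, and \cite[Theorem 2.6.7]{vdVW} gives $\log\cN_2(\mathcal G_j,\eta2^{-j})=O(\lambda2^{js}\log(2/\eta))$ for $0<\eta\le1$. Cover $\mathcal G_j$ at radius $2^{j-2k}$ for $j\le k$, and discard the terms with $j>k$. This covers $\cH_{\lambda,a}$ at radius $3\cdot2^{-k}$, with log cardinality
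$$O\Big(\lambda\sum_{j\le k}2^{js}(k-j+1)\Big)=O(\lambda2^{ks}).$$
Since all functions in $\cH_{\lambda,a}$ are continuous and bounded by $2$, (i) follows.

With probability tending to one, at least $n/10$ observations lie in $\cX_0\times[0,1]$, and all inputs in $\cX_0$ are distinct. We choose disjoint groups of these observations one after another. As long as at most $n/20$ have been used, the pigeonhole principle provides $d_j=\lfloor n2^{-j}/20\rfloor$ unused ones whose outputs lie in an interval of length $2^{-j}$. Call these a group of level $j$.

A function in $\mathcal G_j$ can take prescribed values in $[-2^{-j},2^{-j}]$ at any $\lfloor\lambda2^{js}\rfloor$ inputs in $\cX_0$ and vanish at the others. So it can make the residuals equal within each of $\lfloor\lambda2^{js}/d_j\rfloor$ groups of level $j$. Let $\mathcal J$ be a set of levels such that
$$2\le d_j\le\lambda2^{js}\quad(j\in\mathcal J),\qquad\sum_{j\in\mathcal J}\lambda2^{js}\le\frac n{20}.$$
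Then some $f\in\cH_{\lambda,a}$ satisfies
$$S(f)\ge\sum_{j\in\mathcal J}\Big\lfloor\frac{\lambda2^{js}}{d_j}\Big\rfloor d_j(d_j-1)\ge\frac{\lambda n}{120}\sum_{j\in\mathcal J}2^{j(s-1)}.$$
For large $n$ the following choices of $\mathcal J$ are allowed. If $s<1$, take only the least $j$ with $\lambda2^{j(1+s)}\ge n$; the bound is of order $\lambda^{2/(1+s)}n^{2s/(1+s)}$. If $s=1$, take all $j$ with $n^{1/2}\le2^j\le n^{3/4}$; the bound is of order $\lambda n\log n$. If $s>1$, take only the largest $j$ with $\lambda2^{js}\le n/20$; the bound is of order $\lambda^{1/s}n^{2-1/s}$. This proves (iii).
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{thm:iff}]
If $h(n)\not\to0$, then for some $a>0$ we have $h(n)\ge10a$ along a subsequence, and consistency fails in Example \ref{ex:large}.

If $h(n)/h_*(n)\not\to\infty$, then for some $R>0$ we have $h\le Rh_*$ along a subsequence. Use Example \ref{ex:small} with $a=1$ and with $\lambda$ so large that $c_2\lambda^{\min\{1,1/s\}}>2R$. Since $\bE S(0)\le n^2h$, along the subsequence we have $S(0)\le2Rn^2h_*$ with probability at least $1/2$. Thus $f_\bz\ne0$, and so $\cR(f_\bz)-\cR^*\ge c_1$, with probability at least $1/2-o(1)$.
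\end{proof}

\section{Lower bounds for the convergence rates}

We prove Theorem \ref{thm:lower}. In all models below, the constants in Definition \ref{def:adm} and \eqref{lip}, as well as $1/B_L$, are bounded in terms of $s$ alone. These bounds define $\mathcal P$. By \eqref{compare} it suffices to bound $I^*-I$ from below. For a fixed function $f$, we have $q_f\le M_p$ and $\bE G_h(e_1(f)-e_2(f))^2\le M_p/h$. So the variance formula for U-statistics gives
\begin{equation}\label{var}
\operatorname{Var}U(f)\le C\Big(\frac1n+\frac1{n^2h}\Big),
\end{equation}
with $C$ depending only on $M_p$.

\subsection{Arbitrary estimators}

We use Le Cam's two point method. In the model \eqref{two}, let $\cH=\{f_0,f_4\}$, $\eta=n^{-1/2}/20$, $p_0=\beta$ and
$$p_1^\pm=\Big(\frac13\mp2\eta\Big)\beta+\Big(\frac13\pm\eta\Big)\big(\beta(\cdot-4)+\beta(\cdot+4)\big).$$
Call the two distributions $\rho^\pm$. Under $\rho^+$, the function $f_4$ minimizes $\cR$, and $I^*-I(f_\theta)\ge9\eta/8$ for $|\theta|\le2$. Under $\rho^-$, the function $f_0$ minimizes $\cR$, and $I^*-I(f_\theta)\ge9\eta/8$ for $|\theta|>2$. Both pairs are admissible and satisfy \eqref{lip} and \eqref{sob} with fixed constants, and $B_L\ge3/16$.

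The Kullback--Leibler divergence of $\rho^+$ from $\rho^-$ is at most the $\chi^2$ divergence, which equals
$$\frac12\Big(\frac{16\eta^2}{1/3+2\eta}+\frac{8\eta^2}{1/3-\eta}\Big)\le40\eta^2=\frac1{10n}.$$
By Pinsker's inequality, the two laws of $\bz$ have total variation distance less than $1/2$. Therefore either $|\tilde f_\bz(1)-\tilde f_\bz(0)|\le2$ has probability at least $1/4$ under $\rho^+$, or its complement has probability at least $1/4$ under $\rho^-$. This proves part (ii).

\subsection{Large bandwidths}

For $h\ge1/10$, part (i) follows from Example \ref{ex:large} with $a=1/100$. For $h<1/10$ we hide the minimum of the entropy in a narrow peak of $\psi$, which the kernel smooths away.

Put $\tau=h/100$, choose an odd integer $N\in[\tau^{-2},2\tau^{-2}]$, and let $w=1/(10N\tau)\in[\tau/20,\tau/10]$. Let $\mu$ be the uniform distribution on $\{12k:k\in\ZZ,\ |k|\le(N-1)/2\}$, and let $\zeta=\mu*\beta_\tau$. In the model \eqref{two}, take $\cH=\{f_0,f_4\}$ and
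$$p_0=\frac12(\beta+\zeta),\qquad p_1=w\beta+\frac{1-w}2\big(\zeta(\cdot-4)+\zeta(\cdot+4)\big).$$
These densities are bounded by $1$, their derivatives are bounded by $\pi/2$, and $B_L\ge3/64$. We have
$$\psi=w\,\beta*p_0+\frac{1-w}2(\zeta*p_0)(\cdot-4)+\frac{1-w}2(\zeta*p_0)(\cdot+4).$$
Both $\beta*p_0$ and $\zeta*p_0$ vanish outside $12\ZZ+(-2,2)$, so at each point at most one of the three terms is nonzero. The first term is at most $w$. Each of $\zeta*\beta$ and $\zeta*\zeta$ is a positive combination of disjoint translates of an even unimodal function, and the translate at $0$ has a maximal coefficient. So $\zeta*p_0$ is maximal at $0$. Also
$$\psi(4)\ge\frac{1-w}4(\zeta*\zeta)(0)=\frac{3(1-w)}{16N\tau}\ge\frac32w.$$
Thus $f_4$ minimizes $\cR$, the pair is admissible, and $I^*-I(f_0)\ge w/4\ge h/8000$.

On the other hand, $\psi=\frac w2\beta*\beta+\mu*\xi$ for a function $\xi\ge0$ with $\int\xi\le1$, and
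$$\|G_h*\mu\|_\infty\le\frac1N\Big(G_h(0)+\frac1{12}\Big)\le\frac1{Nh}=\frac w{10}.$$
Since $\beta*\beta$ is $\frac\pi2$-Lipschitz, convolution with $G_h$ changes it by at most $1/5$. Hence $(G_h*\psi)(0)\ge w/4$ and $(G_h*\psi)(4)\le w/5$, so that $I_h(f_0)-I_h(f_4)\ge w/40$. By \eqref{var} and Chebyshev's inequality, there is an absolute constant $C_1$ such that $\bP(f_\bz=f_0)\ge1/2$ whenever $h\ge C_1n^{-1/2}$. This proves part (i) for $h\ge\max\{r_n,C_1n^{-1/2}\}$.

\subsection{Small bandwidths}

For the remaining bandwidths we need a lower bound of order $r_n$. If $s\le1$, part (ii) provides it. So let $1<s<2$. For large $n$ the remaining range is $h<r_n=n^{-1/(1+s)}$. We use Example \ref{ex:small} with $a=\sqrt{r_n}$ and a constant $\lambda$ chosen below; here $B_L\ge G_{\sqrt2}(4)$. In this subsection $C$ depends only on $s$, and limits are uniform in $h<r_n$.

Let $g=a\id_{\{3\}}\in\cH_{\lambda,a}$. The formula $I_h(f)=\iint G_{\sqrt{2+h^2}}(f(x)-f(u))\,d\rho_X(x)\,d\rho_X(u)$ gives $\bE(S(0)-S(g))\le Cn^2ha^2\le C(nr_n)^2$. By \eqref{var}, the variances of $S(0)$ and $S(g)$ are at most $C(n^3r_n^2+n^2r_n)=o((nr_n)^4)$. So with probability tending to one,
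$$S(0)\le S(g)+C(nr_n)^2.$$
Apply Lemma \ref{lem:cluster} to the one element class $\{g\}$, with $t=r_n$ and with $d$ a sufficiently large constant multiple of $nr_n=r_n^{-s}$, rounded up. With probability tending to one, every interval of length $r_n$ then contains at most $Cnr_n$ residuals of $g$. In that case the terms of $S(g)$ involving any given observation add up to at most $Cnr_n$.

Let $j$ be the least level with $\lambda2^{j(1+s)}\ge n$. As in the proof of Example \ref{ex:small}, modify $g$ so that the residuals in one group of level $j$ become equal and no other residual changes. The resulting $f\in\cH_{\lambda,a}$ satisfies
$$S(f)-S(0)\ge d_j(d_j-1)-Cnr_nd_j-C(nr_n)^2.$$
For large $n$ we have $d_j\ge\lambda^{1/(1+s)}nr_n/80$. So the right side is positive if $\lambda$ is large enough in terms of $s$. Thus, with probability tending to one, $f_\bz\ne0$ and $\cR(f_\bz)-\cR^*\ge c_1r_n$. This completes the proof of Theorem \ref{thm:lower}.

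\appendix
\section*{Appendix: Proof of Proposition \ref{prop:W}}
\setcounter{section}{1}
\setcounter{theorem}{0}
\setcounter{equation}{0}

Let $\gamma=(\gamma_1,\dots,\gamma_n)$ be a standard Gaussian vector, independent of $\bz$. We use Dudley's bound together with Gaussian concentration \cite{LT}, in the following form. If $\Theta\subset\RR^n$ lies in the centered Euclidean ball of radius $R$ and has covering numbers $\cN(\Theta,\varepsilon)$, then for $x>0$,
\begin{equation}\label{dudley}
\bP\Big(\sup_{\theta\in\Theta}\langle\gamma,\theta\rangle>C\int_0^R\sqrt{\log\cN(\Theta,\varepsilon)}\,d\varepsilon+R\sqrt{2x}\Big)\le\e^{-x}.
\end{equation}
The main step is a bound for a fixed set of residual vectors, measured in units of $h$.

\begin{lemma}\label{lem:gauss}
Let $0<s<2$, $\Lambda\ge1$ and $\kappa>0$. Let $T\subset\RR^n$ be a bounded set such that
\begin{enumerate}
\item for all weights $\omega_i\ge0$ and all $\varepsilon>0$, there is $V\subset T$ with $\log|V|\le\Lambda\varepsilon^{-s}$ such that each $a\in T$ has some $v\in V$ with $\sum_i\omega_i(a_i-v_i)^2\le\varepsilon^2\sum_i\omega_i$;
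\item $\sum_i\e^{-|a_i-t|}\le\kappa$ for all $a\in T$ and $t\in\RR$.
\end{enumerate}
Put $F_k(a)=\sum_i\gamma_i\e^{-(a_i-k)^2}$. Then, with $C$ depending only on $s$,
$$\bE\sup_{a\in T}\sum_{k\in\ZZ}F_k(a)^2\le C(n+\kappa\Lambda).$$
\end{lemma}

\begin{proof}
{\it Step 1: a fixed direction.} Let $(u_k)$ be a finitely supported sequence with $\sum_ku_k^2=1$. Put
$$g(t)=\sum_ku_k\e^{-(t-k)^2},\qquad w(t)=\sum_ku_k^2\e^{-|t-k|}.$$
Then $g^2+(g')^2\le Cw$ by the Cauchy--Schwarz inequality. Also $w(t)\le\e^{|t-t'|}w(t')$, and $\sum_iw(a_i+t)\le\kappa$ for $a\in T$ and $t\in\RR$. We claim that $\Theta=\{(g(a_i))_{i=1}^n:a\in T\}$ satisfies
\begin{equation}\label{cover}
\log\cN(\Theta,C\eta\sqrt\kappa)\le C\Lambda\eta^{-s},\qquad\eta>0.
\end{equation}

Choose an integer $m\ge1$ such that $T$ has diameter at most $2^m$ in the maximum norm, and fix $v^m\in T$. Given $a\in T$, we define $v^{m-1},\dots,v^0\in T$ successively. When $v^{l+1}$ is known, set
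$$\omega_i^l=\sup_{|t|\le2^{l+1}}w(v_i^{l+1}+t).$$
Comparing each $t$ with a nearest integer shows that $\sum_i\omega_i^l\le C2^l\kappa$. Let $v^l$ be the approximation of $a$ given by (i) for these weights and $\varepsilon=\eta2^{l/4}$. The net used at level $l$ depends on $a$ only through $v^{l+1}$. Hence there are at most $\exp(C\Lambda\eta^{-s})$ possible sequences $(v^l)$.

If $|a_i-v_i^0|>1$, let $l<m$ be the largest index with $|a_i-v_i^l|>2^l$. Then $|a_i-v_i^{l+1}|\le2^{l+1}$, and so $w(a_i)\le\omega_i^l\le4^{-l}\omega_i^l(a_i-v_i^l)^2$. Consequently
$$\sum_{i:\,|a_i-v_i^0|>1}w(a_i)\le C\sum_{l\ge0}4^{-l}\,\eta^22^{l/2}\,2^l\kappa\le C\eta^2\kappa.$$
Let $\chi:\RR\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $[-1,1]$ and zero outside $[-2,2]$. Put $g_i(t)=g(t)\chi(t-v_i^0)$. The last display gives $\sum_i(g(a_i)-g_i(a_i))^2\le C\eta^2\kappa$. The function $g_i$ is Lipschitz with constant $Cw(v_i^0)^{1/2}$. One more use of (i), with weights $w(v_i^0)$ and $\varepsilon=\eta$, gives a point $v$ with $\sum_i(g_i(a_i)-g_i(v_i))^2\le C\eta^2\kappa$. The vectors $(g_i(v_i))_{i=1}^n$ are the centers required for \eqref{cover}.

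{\it Step 2: a fixed set of coordinates.} Let $N_k(a)=\sum_i\e^{-|a_i-k|}$, so that $0<N_k(a)\le\kappa$ and $\sum_kN_k(a)\le Cn$. For $j\ge0$ put $\kappa_j=2^{-j}\kappa$ and
$$J_j(a)=\{k:\kappa_j/2<N_k(a)\le\kappa_j\}.$$
These sets are finite and partition $\ZZ$. For a finite $J\subset\ZZ$, let $T_{j,J}=\{a\in T:J_j(a)=J\}$ and $Z_{j,J}=\sup_{a\in T_{j,J}}\sum_{k\in J}F_k(a)^2$, with the value $0$ if $T_{j,J}$ is empty.

If the unit vector $u$ is supported on $J$ and $a\in T_{j,J}$, then
$$\sum_ku_kF_k(a)=\sum_i\gamma_ig(a_i),\qquad\sum_ig(a_i)^2\le C\sum_ku_k^2N_k(a)\le C\kappa_j.$$
Apply \eqref{dudley} with $R=C\sqrt{\kappa_j}$. By \eqref{cover} and $s<2$, the entropy integral is at most $C\sqrt{\kappa\Lambda}\,2^{-j(2-s)/4}$. A union bound over a $\frac12$-net of the unit sphere of $\RR^J$, with at most $5^{|J|}$ points, then gives
\begin{equation}\label{fixedJ}
\bP\Big(Z_{j,J}>C\kappa\Lambda2^{-j(2-s)/2}+C\kappa_j(|J|+x)\Big)\le\e^{-x}.
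\end{equation}

{\it Step 3: a weighted union bound.} Let $V$ be the net in (i) for unit weights and $\varepsilon=1$. Then $|V|\le\e^\Lambda$, and each $a\in T$ has some $v\in V$ with $\sum_i|a_i-v_i|\le n$. For $v\in V$ put
$$\pi_{jk}(v)=\min\{1,N_k(v)^2/\kappa_j^2\},\qquad\Delta(j,J,v)=\sum_{k\in\ZZ}\pi_{jk}(v)+\sum_{k\in J}\log\frac1{\pi_{jk}(v)}.$$
Since $\sum_J\prod_{k\in J}\pi_{jk}=\prod_k(1+\pi_{jk})$, we have $\sum_J\e^{-\Delta(j,J,v)}\le1$. Apply \eqref{fixedJ} for all $(j,J,v)$, with $x+j+\Lambda+\Delta(j,J,v)$ in place of $x$. Outside an event of probability at most $2\e^{-x}$, all $a\in T$ and $v\in V$ satisfy
\begin{equation}\label{total}
\sum_kF_k(a)^2\le\sum_jZ_{j,J_j(a)}\le C\kappa(\Lambda+x)+C\sum_j\kappa_j\big(|J_j(a)|+\Delta(j,J_j(a),v)\big).
\end{equation}
Choose $v$ with $\sum_i|a_i-v_i|\le n$. We show that the last sum is at most $Cn$. First,
$$\sum_j\kappa_j|J_j(a)|\le2\sum_kN_k(a)\le Cn,\qquad\sum_k\sum_j\kappa_j\pi_{jk}(v)\le4\sum_kN_k(v)\le Cn.$$
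Next, let $\varphi(\alpha,\alpha')=\alpha\max\{0,\log(2\alpha/\alpha')\}$ for $\alpha,\alpha'>0$. This function is convex and homogeneous of degree one, hence subadditive. So for $k\in J_j(a)$,
$$\kappa_j\log\frac1{\pi_{jk}(v)}\le4\varphi\big(N_k(a),N_k(v)\big)\le4\sum_i\varphi\big(\e^{-|a_i-k|},\e^{-|v_i-k|}\big)\le4\sum_i\e^{-|a_i-k|}\big(1+|a_i-v_i|\big).$$
The sum of the right side over $k\in\ZZ$ is at most $Cn$. Thus \eqref{total} is bounded by $C(n+\kappa\Lambda+\kappa x)$, and integration over $x$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:W}]
Let $k_\bz$ be the largest number of residuals of a single $f\in\cH$ in an interval of length $h$. If $k_\bz\ge d\ge2$, then $\nu(d,h)\ge d$. Since $h^{-s}\le nh$, Lemma \ref{lem:cluster} gives $\bP(k_\bz\ge d)\le Cn2^{-d}$ for all $d$ exceeding a constant multiple of $nh$. As $nh\ge n^{s/(1+s)}$, it follows that
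$$\bE k_\bz\le C(nh+\log n)\le Cnh.$$
For $t\in[0,1]$ let $a^t(f)=(e_i(f)/h-t)_{i=1}^n$. A change of variables gives
$$\Big\|\sum_i\gamma_i\Phi(e_i(f))\Big\|_2^2=\frac1{\pi h}\int_0^1\sum_{k\in\ZZ}F_k\big(a^t(f)\big)^2\,dt.$$
Given $\bz$ and $t$, the set $T=\{a^t(f):f\in\cH\}$ satisfies the hypotheses of Lemma \ref{lem:gauss} with $\kappa=4k_\bz$ and, by \eqref{net}, with $\Lambda=Ch^{-s}$. Symmetrization with Gaussian multipliers and Jensen's inequality now yield
$$(\bE\cW_\bz)^2\le\frac C{n^2}\,\bE\sup_{f\in\cH}\Big\|\sum_i\gamma_i\Phi(e_i(f))\Big\|_2^2\le\frac C{n^2h}\big(n+h^{-s}\bE k_\bz\big)\le C\Big(\frac1{nh}+\frac1{nh^s}\Big),$$
as claimed.
\end{proof}

\end{document}
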